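# The Exact Sub-optimality Required for Zero Violation with Markov Policies in Distributionally Robust Constrained MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Known sample complexity bounds for the robust constrained Markov decision problem (CMDP) allow a small constraint violation, or remove it under assumptions much stronger than Slater's condition. We determine how far they can be improved under Slater's condition alone. We consider randomized Markov policies, one constraint, horizon $H$, rewards in $[0,1]$ and a generative model. The uncertainty sets are $(s,a)$-rectangular total variation (TV), $\chi^2$, KL or Wasserstein balls, with radius $\rho$ below an explicit constant.

We show that zero violation with sub-optimality $\epsilon$ is learnable for every positive Slater margin if and only if
$$\epsilon\ \ge\ J:=H-\frac{1-(1-\mu)^H}{\mu}.$$
Here $\mu$ is the largest probability that one model in a ball gives to a set that another model in the ball never enters. For TV, $\mu=2\rho$. Below $J$, for small enough margins, no number of samples suffices, even with two states and two actions.

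The same $J$ is the sharp leading constant of the rectified penalty. It is also the exact worst-case duality gap for TV and Wasserstein sets. For $\chi^2$ and KL sets with $\rho H\le1/12$ and $H,|S|\ge3$, the worst-case duality gap is $\Theta(\sqrt{\rho H^3})$, whereas $J=\Theta(\rho H^2)$.

## 1 Introduction

A policy that is safe in a simulator can be unsafe when deployed. The robust CMDP guards against this by imposing the constraint on every transition model in a set $\mathcal P$ around the simulator's model:
$$\mathrm{OPT}(b):=\max_\pi\ \min_{P\in\mathcal P}V_r^{\pi,P}\quad\text{subject to}\quad\min_{P\in\mathcal P}V_g^{\pi,P}\ge b.\tag{1}$$

Ghosh (2024) studied the sample complexity of (1) over Markov policies. Since strong duality is unavailable, that work maximizes the reward minus a rectified penalty with coefficient of order $H/\epsilon$. The goal there is sub-optimality and violation both at most $\epsilon$. Exact feasibility is obtained (Remark 3 there) if all infeasible policies are far from the threshold, or if the *optimal* policy has slack. These conditions typically fail when the constraint is active.

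For non-robust CMDP it is enough that *some* policy has slack, which is Slater's condition. Zero violation is then attainable for every $\epsilon>0$ (Vaswani et al., 2022). This suggests the following question.

*Under Slater's condition, how much reward must a learner give up to achieve zero violation in a robust CMDP?*

**Our Contributions:** Write $V_j^\pi=\min_{P\in\mathcal P}V_j^{\pi,P}$ for $j=r,g$. Let $\mathcal M_\zeta$ be the class of instances with Slater margin $\zeta>0$, that is, with $\max_\pi V_g^\pi\ge b+\zeta$.

**Definition 1.** *An algorithm is $(\epsilon,\nu,\delta)$-correct on $\mathcal M_\zeta$ if, on every instance in $\mathcal M_\zeta$, it stops almost surely and with probability at least $1-\delta$ returns a randomized Markov policy $\hat\pi$ with*
$$\text{Sub-Opt}(\hat\pi):=\mathrm{OPT}(b)-V_r^{\hat\pi}\le\epsilon,\qquad\text{Violation}(\hat\pi):=b-V_g^{\hat\pi}\le\nu.$$

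We treat the four uncertainty sets of Ghosh (2024), with radii in the ranges of Table 1.

1. **A sharp threshold.** If $\epsilon<J$ and the margin is small enough, no sample budget gives zero violation (Theorem 1). If $\epsilon\ge J$, a finite budget suffices for every margin. For TV and Wasserstein sets it is polynomial even at $\epsilon=J$ (Theorem 2).

2. **Large margins.** For TV, $\chi^2$ and KL sets with $\mu H\le1$, three states and large $H$, any fixed fraction of $J$ remains unattainable with a margin proportional to $H$. At that sub-optimality, a small violation $\nu$ costs $\Omega(H^2/\nu^2)$ samples on one fixed instance (Theorem 3).

3. **The rectified penalty.** Under Slater's condition, the coefficient $H/\nu$ that guarantees violation $\nu$ can be lowered to $(J+o(1))/\nu$ as $\nu\to0$. No constant smaller than $J$ works for all margins (Theorem 4).

4. **The duality gap.** The worst-case gap is exactly $J$ for TV and Wasserstein sets. For $\chi^2$ and KL sets with $\rho H\le1/12$ and $H,|S|\ge3$, it is $\Theta(\sqrt{\rho H^3})$ (Theorem 5). For these two sets and small $\rho H$, zero violation is therefore learnable at accuracies far below the worst-case duality gap.

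### 1.1 Related Literature

**CMDP:** Occupancy measures of a CMDP form a convex set, so $\mathrm{OPT}$ is concave and the duality gap is zero (Altman, 1999; Paternain et al., 2019). Vaswani et al. (2022) obtain zero violation by tightening the constraint. They prove matching bounds that scale as $1/(\epsilon\zeta)^2$.

**Robust MDP:** Rectangular uncertainty sets admit dynamic programming (Iyengar, 2005). Xu et al. (2023) give sample complexity bounds for the four sets considered here. Without a constraint, every $\epsilon>0$ is attainable.

**Robust CMDP:** Wang et al. (2022) show that robust occupancy measures can form a non-convex set. Ma et al. (2025) give a two-state example with a positive duality gap. In it, the worst models for reward and utility lie at opposite ends of an interval, and our instances also use that idea. Their example does not determine how large the gap can be, and a positive gap does not by itself prevent learning.

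Ganguly et al. (2025) obtain feasible policies when the optimal policy has slack. Kitamura et al. (2026) prove computational hardness, whereas our lower bounds allow unlimited computation. Zhang et al. (2024) and Ganguly & Ghosh (2025) enlarge the policy class with mixtures and with a budget variable, respectively. We keep the Markov class of Ghosh (2024).

## 2 Problem Formulation

**Robust CMDP:** Fix finite sets $S,A$ with $|S|,|A|\ge2$, a horizon $H\ge2$ and an initial state. An instance consists of nominal rows $P^0_{h,s,a}\in\Delta(S)$, deterministic $r_h(s,a),g_h(s,a)\in[0,1]$, and a threshold $b$. The expected totals of $r$ and $g$ from the initial state are $V_r^{\pi,P}$ and $V_g^{\pi,P}$. All policies are randomized Markov policies $\pi_h(\cdot|s)$. In the range $[-1,1]$ used by Ghosh (2024), the quantities $\epsilon,\nu,\zeta,J$ are all doubled.

**Uncertainty Set on models:** Let
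$$\mathcal U(p)=\{P\in\Delta(S):D(P,p)\le\rho\},\qquad\mathcal P=\bigotimes_{h,s,a}\mathcal U(P^0_{h,s,a}).$$
Here $D(P,p)$ is one of

- the TV distance $\frac12\|P-p\|_1$;
- the $\chi^2$ divergence $\sum_s(P(s)-p(s))^2/p(s)$;
- the KL divergence $\sum_sP(s)\log(P(s)/p(s))$;
- the Wasserstein cost, that is, the optimal transport cost for a power of a metric on $S$.

The two divergences are infinite unless $P\ll p$. In the Wasserstein case, $c_{\min}$ is the least cost between distinct states.

Fix distinct states $m,z$, chosen to attain $c_{\min}$ in the Wasserstein case. Let $\langle u\rangle$ be the row with mass $u$ on $z$ and $1-u$ on $m$. Define
$$D_2(v,u)=D(\langle v\rangle,\langle u\rangle),\qquad[\phi_-(u),\phi_+(u)]=\{v\in[0,1]:D_2(v,u)\le\rho\},\qquad\sigma=\phi_-(1).$$

**Hidden mass:** Taking maxima over $p\in\Delta(S)$, $P,Q\in\mathcal U(p)$ and $B\subseteq S$, define
$$\mu=\max\{Q(B):P(B)=0\},\qquad\mu_L=\max\{Q(B)-L\,P(B)\}\quad(L\ge1).$$
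We call $\mu$ the *hidden mass*. Put
$$J(q)=\sum_{h=1}^H\big(1-(1-q)^{h-1}\big),\qquad J=J(\mu),\qquad\omega_h=1-(1-\mu)^{h-1}.$$
Thus $J=\sum_h\omega_h=\Theta(\min\{H,\mu H^2\})$.

**Table 1.** The radius lies in the stated range throughout. Here $\mathrm{kl}$ is the binary KL divergence.

| Set | Range of $\rho$ | $D_2(v,u)$ | $u_0$ | $\sigma$ | $\mu$ |
|---|---|---|---|---|---|
| TV | $(0,\frac12)$ | $\lvert v-u\rvert$ | $\rho$ | $1-\rho$ | $2\rho$ |
| $\chi^2$ | $(0,1)$ | $\frac{(v-u)^2}{u(1-u)}$ | $\frac{\rho}{1+\rho}$ | $1$ | $\frac{2\rho}{1+\rho}$ |
| KL | $(0,\log2)$ | $\mathrm{kl}(v,u)$ | $1-e^{-\rho}$ | $1$ | the root $v>u_0$ of $\mathrm{kl}(v,u_0)=\rho$ |
| Wasserstein | $(0,\frac{c_{\min}}2)$ | $c_{\min}\lvert v-u\rvert$ | $\frac\rho{c_{\min}}$ | $1-\frac\rho{c_{\min}}$ | $\frac{2\rho}{c_{\min}}$ |

For KL, $\mu/\rho\to e$ as $\rho\to0$.

**Lemma 1.** *Each of the four sets has the following properties.*

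*(a) The set $\{(p,P):P\in\mathcal U(p)\}$ is compact and convex. The map $p\mapsto\mathcal U(p)$ is uniformly continuous in the Hausdorff distance induced by TV. For TV and Wasserstein sets it is $1$-Lipschitz.*

*(b) If $P\in\mathcal U(p)$, then $\phi_-(p(B))\le P(B)\le\phi_+(p(B))$ for all $B\subseteq S$.*

*(c) The function $\phi_-$ is convex and vanishes exactly on $[0,u_0]$. The function $\phi_+$ is non-decreasing, and $\mu=\phi_+(u_0)$.*

*(d) We have $\mu_L\downarrow\mu$ as $L\to\infty$. For TV and Wasserstein sets, $\mu_1=\mu$.*

**Generative Model:** The learner knows everything except $P^0$. It adaptively queries triples $(h,s,a)$ and receives independent draws from $P^0_{h,s,a}$. We assume $\delta\in(0,1/2)$.

**Robust Bellman equation:** By Iyengar (2005), with $V^\pi_{j,H+1}=0$,
$$V^\pi_{j,h}(s)=\sum_a\pi_h(a|s)\Big[j_h(s,a)+\min_{P\in\mathcal U(P^0_{h,s,a})}P\cdot V^\pi_{j,h+1}\Big].\tag{2}$$
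A kernel that attains all these minima is a worst-case model for $(\pi,j)$.

## 3 Solution Methodology

**Why tightening the constraint is not enough:** A learner cannot tell from samples whether a policy meets the threshold exactly or misses it slightly. It must therefore aim at some $b+\xi$ with $\xi>0$. In a non-robust CMDP, concavity bounds the cost of doing so by $\xi H/\zeta$. In a robust CMDP, this cost need not vanish as $\xi\to0$.

The reason is that the worst model for the utility may never enter a state that the worst model for the reward enters often. Suppose the agent can gain utility only by occasionally going to that state on purpose and giving up reward there. A Markov policy must then also give up reward on every involuntary visit. The loss persists however rare the voluntary visits are.

### 3.1 Rationale behind the lower bound

We use actions $0$ and $1$, and further actions copy action $0$. Fix $\theta\in[0,1)$ and $t\in[0,1-u_0]$. Put $\beta=\sigma^H/2$ and $b_0=\sigma\beta(1+\theta)$. The model $M_t$ is as follows.

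| Step | State | Action | Reward | Utility | Nominal row |
|---|---|---|---|---|---|
| $1$ | any | $0$ | $1$ | $b_0$ | $\langle u_0+t\rangle$ |
| $1$ | any | $1$ | $1$ | $0$ | $\langle1\rangle$ |
| $h\ge2$ | $s\ne z$ | any | $1$ | $0$ | $\langle u_0\rangle$ |
| $h\ge2$ | $z$ | $a\in\{0,1\}$ | $1-a$ | $\beta\mathbf 1\{h=2\}+a\beta\sigma^{2-h}\omega_h/J$ | $\langle1\rangle$ |

All utilities lie in $[0,1]$. For a policy $\pi$, let $\alpha$ be its probability of action $1$ at step $1$, and let
$$Y=\frac1J\sum_{h\ge2}\omega_h\,\pi_h(1|z)\in[0,1].$$

**Lemma 2.** *In $M_t$, every policy satisfies*
$$V_g^\pi=(1-\alpha)\big[b_0+\phi_-(u_0+t)\beta(1+Y)\big]+\alpha\sigma\beta(1+Y),\qquad V_r^\pi\le H-JY.$$
*The policy $\pi^0$ that always plays $0$ has $V_r^{\pi^0}=H$.*

In $M_0$ the utility is $b_0+\alpha\sigma\beta(Y-\theta)$. Therefore
$$V_g^\pi>b_0\ \Longrightarrow\ Y>\theta\ \Longrightarrow\ V_r^\pi<H-\theta J.\tag{3}$$
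So $\mathrm{OPT}$ drops by at least $\theta J$ immediately to the right of $b_0$, although the margin at $b_0$ is $\sigma\beta(1-\theta)>0$.

### 3.2 Mixing two policies when the worst-case model moves

We next show that no instance has a jump larger than $J$. For a fixed kernel, a mixture of two policies has the same occupancy measures as some Markov policy (Derman & Strauch, 1966). We want to make this conversion under the worst-case kernel of the *resulting* policy. A fixed point resolves the circularity.

Write $d_h^{\pi,P}(s,a)$ and $d_h^{\pi,P}(s)$ for the occupancy measures at step $h$.

**Lemma 3.** *Let $\pi,\bar\pi$ be policies and $\gamma\in[0,1]$. There are $P\in\mathcal P$ and weights $w_h(s)\in[0,1]$ such that the policy*
$$\pi^w_h(\cdot|s)=(1-w_h(s))\pi_h(\cdot|s)+w_h(s)\bar\pi_h(\cdot|s)$$
*satisfies, for every $h$:*

*(i) $V_g^{\pi^w}=V_g^{\pi^w,P}$;*

*(ii) $d_h^{\pi^w,P}(s,a)=(1-\gamma)d_h^{\pi,P}(s,a)+\gamma d_h^{\bar\pi,P}(s,a)$ for all $s,a$;*

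*(iii) $\sum_sd_h^{\pi^w,P}(s)w_h(s)=\gamma$.*

*In particular, $V_g^{\pi^w}\ge(1-\gamma)V_g^\pi+\gamma V_g^{\bar\pi}$.*

By (iii), $\pi^w$ rarely departs from $\pi$ under $P$ when $\gamma$ is small. The hidden mass controls how often it can depart under any other model. This gives the following bound.

**Lemma 4.** *Let $L\ge1$ and $\eta,\gamma\in[0,1]$, and put $V_g^{\max}=\max_\pi V_g^\pi$. For every policy $\pi$ there is a policy $\pi'$ with*
$$V_g^{\pi'}\ge(1-\gamma)V_g^\pi+\gamma(V_g^{\max}-\eta H^2),\qquad V_r^{\pi'}\ge V_r^\pi-J(\mu_L)+\eta\mu_L-\gamma H^2L^H.$$

The parameter $\eta$ is needed only to reach the endpoint $\epsilon=J$.

### 3.3 The algorithm

We use the rectified objective and optimization oracle of Ghosh (2024), with a tightened threshold.

**Algorithm 1** (input: $\epsilon\in[J,H]$, $\zeta\in(0,H]$, sample size $n$)

1. Set $\eta=\zeta/(2H^2)$. Choose $L\ge1$ with $G:=\epsilon-J(\mu_L)+\eta\mu_L>0$, taking $L=1$ for TV and Wasserstein sets.
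2. Set $\gamma=G/(2H^2L^H)$, $\xi=\gamma\zeta/8$ and $\lambda=H/\xi$.
3. Draw $n$ samples from each $(h,s,a)$. Let $\hat V_j^\pi$ be the robust values for the balls around the empirical rows.
4. Return $\hat\pi\in\arg\max_\pi\ \hat V_r^\pi-\lambda(b+2\xi-\hat V_g^\pi)_+$.

Step 1 is possible by Lemma 1(d), since $\mu>0$.

## 4 Main Results

The assumptions of Section 2 hold throughout.

**Theorem 1.** *Let $0\le\epsilon<J$ and $0<\zeta\le(1-\epsilon/J)\sigma^{H+1}/4$. For every finite $N$, no algorithm that uses at most $N$ samples is $(\epsilon,0,\delta)$-correct on $\mathcal M_\zeta$.*

**Theorem 2.** *Let $J\le\epsilon\le H$ and $0<\zeta\le H$. There is a finite $n$, independent of the instance, for which Algorithm 1 is $(\epsilon,0,\delta)$-correct on $\mathcal M_\zeta$. For TV and Wasserstein sets, a sufficient total number of samples is*
$$\tilde{\mathcal O}\left(\frac{H^9|S|^2|A|}{\zeta^2\big(\epsilon-J+\mu\zeta/(2H^2)\big)^2}\right).$$

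Hence $J$ is the least sub-optimality at which zero violation is learnable for all margins. The loss can be most of the reward, because $H-J<1/\mu$ for every horizon. For TV with $\rho=0.05$ and $H=100$, we have $J>90$.

The margin in Theorem 1 is small. The next result shows that the obstruction persists with margins proportional to $H$. It also allows the learner to choose its sample size from the data.

**Theorem 3.** *Consider TV, $\chi^2$ or KL sets. Let $|S|\ge3$, $\theta\in[3/4,1)$, $H\ge6/(1-\theta)$ and $\mu H\le1$. Put $\zeta=(1-\theta)^2H/32$. Then no algorithm is $(\theta^4J,0,\delta)$-correct on $\mathcal M_\zeta$.*

*Moreover, there is a fixed instance in $\mathcal M_\zeta$ such that, for all sufficiently small $\nu>0$, every algorithm that is $(\theta^4J,\nu,\delta)$-correct on $\mathcal M_\zeta$ uses on that instance*
$$\mathbb E[N]\ge\frac{(1-\theta)^3H^2}{2048\,\nu^2}\,\mathrm{kl}(1-\delta,\delta)$$
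*samples.*

Thus the inverse-square dependence on the violation is necessary even when the sub-optimality is held fixed. For non-robust CMDP under Slater's condition, the sample complexity stays bounded as $\nu\to0$.

We now turn to the rectified objective $F_\lambda(\pi)=V_r^\pi-\lambda(b-V_g^\pi)_+$. In our normalization, Lemma 1 of Ghosh (2024) says that $\lambda=H/\nu$ guarantees violation at most $\nu$.

**Theorem 4.** *(a) Let $\nu,\zeta>0$, $L\ge1$ and $\lambda\ge J(\mu_L)/\nu+H^2L^H/\zeta$. On every instance in $\mathcal M_\zeta$, every maximizer of $F_\lambda$ has violation at most $\nu$.*

*(b) Let $\theta\in(0,1)$, $0<\zeta\le(1-\theta)\sigma^{H+1}/4$ and $0<\nu\le\theta\zeta$. There is an instance in $\mathcal M_\zeta$ on which, for $0\le\lambda\le\theta^2J/\nu$, every maximizer of $F_\lambda$ has violation greater than $\nu$.*

Since $J(\mu_L)\to J$, part (a) allows $\lambda=(J+o(1))/\nu$ as $\nu\to0$. Part (b) shows that the constant is sharp, and that Slater's condition does not yield a penalty that is exact over $\mathcal M_\zeta$.

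Finally, define the duality gap of a feasible instance by
$$\mathrm{Gap}=\inf_{\lambda\ge0}\max_\pi\big[V_r^\pi+\lambda(V_g^\pi-b)\big]-\mathrm{OPT}(b).$$
Let $\mathrm{Gap}^*$ be its supremum over instances that satisfy Slater's condition.

**Theorem 5.** *(a) For TV and Wasserstein sets, $\mathrm{Gap}^*=J$.*

*(b) For $\chi^2$ and KL sets with $H,|S|\ge3$ and $\rho H\le1/12$,*
$$\sqrt{\rho H^3}/320\ \le\ \mathrm{Gap}^*\ \le\ \sqrt{2\rho H^3}.$$

Neither upper bound depends on the Slater margin, although optimal multipliers can grow without bound as the margin shrinks.

## 5 Discussions, Limitations, and Future Works

The hidden mass determines the accuracy at which zero violation becomes learnable. Theorems 2 and 5(b) show that this accuracy can be much finer than the worst-case duality gap.

**Dependency on the policy class:** Our lower bounds concern Markov policies. Suppose the agent may toss a coin before the episode and remember which of two policies to follow. Both robust values are then at least the corresponding averages, and the jump disappears. So $J$ also measures the most that this one stored bit can be worth at a fixed threshold, for TV and Wasserstein sets (see the proof of Theorem 5).

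**Rates:** Theorem 2 uses an optimization oracle, and we have not optimized its polynomial. For $\chi^2$ and KL sets we prove only that the sample size is finite. The threshold $J$ is exact when all positive margins are allowed. Its exact value for one fixed margin remains open.

---

**Organization of Appendix:** Appendix A proves Lemmas 2–4. Appendix B proves Theorems 1–3, and Appendix C proves Theorems 4 and 5. Appendix D proves Lemma 1. Appendix E states the outside results we use.

## A Proofs of Lemmas 2, 3 and 4

### A.1 Proof of Lemma 2

Utilities are non-negative, and $\langle0\rangle\in\mathcal U(\langle u_0\rangle)$. Hence $V^\pi_{g,h}(s)=0$ for $s\ne z$ and $h\ge2$. By Lemma 1(b), the minimum in (2) for a row $\langle u\rangle$ is therefore $\phi_-(u)V^\pi_{g,h+1}(z)$. Unrolling (2) at $z$ gives
$$V^\pi_{g,2}(z)=\beta+\sum_{h\ge2}\sigma^{h-2}\,\pi_h(1|z)\,\beta\sigma^{2-h}\omega_h/J=\beta(1+Y).$$
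One more application of (2) gives the formula for $V_g^\pi$.

For the reward, replace every nominal row $\langle u\rangle$ by $\langle\phi_+(u)\rangle$. Under this kernel, $z$ is absorbing from step 2 on. Every transition enters $z$ with probability at least $\phi_+(u_0)=\mu$. So the state at step $h$ is $z$ with probability at least $\omega_h$, and $V_r^\pi\le H-JY$.

The policy $\pi^0$ receives reward $1$ in every state at every step. ∎

### A.2 Proof of Lemma 3

For $P\in\mathcal P$, let $W(P)$ be the set of $w\in[0,1]^{H|S|}$ such that
$$w_h(s)\big[(1-\gamma)d_h^{\pi,P}(s)+\gamma d_h^{\bar\pi,P}(s)\big]=\gamma d_h^{\bar\pi,P}(s)\quad\text{for all }h,s.\tag{4}$$
For $w\in[0,1]^{H|S|}$, let $\mathcal B(w)$ be the set of kernels in $\mathcal P$ that attain every minimum in (2) for $(\pi^w,g)$.

Both sets are non-empty and convex. Both correspondences have closed graphs, because occupancy measures are continuous in $P$ and $V_{g,h}^{\pi^w}$ is continuous in $w$. Apply Lemma 5 to $(w,P)\mapsto W(P)\times\mathcal B(w)$. This gives a pair with $w\in W(P)$ and $P\in\mathcal B(w)$. The second inclusion implies (i).

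We prove (ii) by induction on $h$. Suppose $d_h^{\pi^w,P}(s)$ equals the bracket in (4) for all $s$, as it does for $h=1$. Multiplying by $\pi_h^w(a|s)$ and using (4) gives (ii) at step $h$. Applying the kernel $P$ then gives the hypothesis at step $h+1$.

Summing (4) over $s$ gives (iii). Finally, (i) and (ii) give
$$V_g^{\pi^w}=(1-\gamma)V_g^{\pi,P}+\gamma V_g^{\bar\pi,P}\ge(1-\gamma)V_g^\pi+\gamma V_g^{\bar\pi}.\qquad∎$$

### A.3 Proof of Lemma 4

**Utility bound.** Let $\pi^g$ attain $V_g^{\max}$, and put $\bar\pi=(1-\eta)\pi^g+\eta\pi$ state by state. Under any kernel, $\bar\pi$ and $\pi^g$ can be coupled to agree throughout with probability at least $1-\eta H$. Hence $V_g^{\bar\pi}\ge V_g^{\max}-\eta H^2$. Take $P$ and $\pi'=\pi^w$ from Lemma 3. The utility bound follows.

**Reward bound.** Implement $\pi'$ by tossing a coin $C_h$ at step $h$, with $C_h=1$ having probability $(1-\eta)w_h(s_h)$. The action is drawn from $\pi^g$ if $C_h=1$ and from $\pi$ otherwise. Let $\tau$ be the first $h$ with $C_h=1$.

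Fix $Q\in\mathcal P$. Write $\mathbb P$ and $\mathbb Q$ for the laws of this process under $P$ and $Q$. Coupling $\pi'$ with $\pi$ until time $\tau$ gives
$$V_r^{\pi',Q}\ge V_r^{\pi,Q}-\sum_{h=1}^H\mathbb Q(\tau\le h).\tag{5}$$
By Lemma 3(iii), $\mathbb P(C_h=1)\le\gamma$ for every $h$.

We transfer this bound from $\mathbb P$ to $\mathbb Q$ as in the composition of approximate differential privacy (see Kairouz et al., 2015). Under $\mathbb Q$, use independent randomness to *mark* a transition from $(h,s,a)$ to $s'$ with probability
$$\big(1-L\,P_{h,s,a}(s')/Q_{h,s,a}(s')\big)_+.$$
Given the past, a transition is marked with probability $\sum_{s'}(Q_{h,s,a}(s')-LP_{h,s,a}(s'))_+\le\mu_L$. The probability that it is unmarked and leads to $s'$ is at most $LP_{h,s,a}(s')$.

Let $E_h$ be the event that the first $h-1$ transitions are unmarked. The two preceding facts give
$$\mathbb Q(E_h)\ge(1-\mu_L)^{h-1},\qquad\mathbb Q(\tau\le h,\,E_h)\le L^{h-1}\mathbb P(\tau\le h).$$
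Therefore
$$\mathbb Q(\tau\le h)\le1-(1-\mu_L)^{h-1}+hL^{h-1}\gamma.\tag{6}$$

For $h=2$ we can save a further $\eta\mu_L$. Given any past, $C_2=1$ has probability at most $1-\eta$. So
$$\mathbb Q(\tau\le2)\le\mathbb Q(C_1=1)+\mathbb Q(C_2=1,E_2)+\mathbb Q(C_2=1,E_2^c)\le2L\gamma+(1-\eta)\mu_L.$$

Substitute this bound for $h=2$, and (6) for the other $h$, into (5). Since $\sum_hhL^{h-1}\le H^2L^H$, minimizing over $Q$ completes the proof. ∎

## B Proofs of Theorems 1, 2 and 3

### B.1 Proof of Theorem 1

Take $\theta=\epsilon/J$ and a small $t>0$. Give both $M_0$ and $M_t$ the threshold
$$b=b_0+\beta\phi_-(u_0+t).$$
By Lemma 1(c), $0<\phi_-(u_0+t)\le t/(1-u_0)$.

In both models, always playing $1$ yields utility $2\sigma\beta=b_0+\sigma\beta(1-\theta)\ge b_0+2\zeta$. So both instances belong to $\mathcal M_\zeta$ when $t$ is small.

In $M_t$, the policy $\pi^0$ is feasible by Lemma 2, so $\mathrm{OPT}(b)=H$. A correct output there must have $Y\le\theta$. In $M_0$, a feasible output must have $Y>\theta$, by (3).

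Corresponding rows of the two models are within TV distance $t$. Two runs with at most $N$ samples can therefore be coupled to agree with probability at least $1-Nt$. Correctness on both instances forces $1-2\delta\le Nt$. This fails for small $t$. ∎

### B.2 Proof of Theorem 2

**Estimation.** Since $\hat\pi$ depends on the data, we need an error bound that holds for all policies at once. Suppose each empirical ball is within Hausdorff distance $\xi/H^2$ of the true ball. Every kernel in either uncertainty set then has a partner in the other whose rows are within TV distance $\xi/H^2$. Coupling their trajectories gives
$$|\hat V_j^\pi-V_j^\pi|\le\xi\quad\text{for all }\pi\text{ and }j=r,g.\tag{7}$$

By Hoeffding's inequality and a union bound over subsets of $S$, an empirical row has TV error above $y$ with probability at most $2^{|S|}e^{-2ny^2}$. By Lemma 1(a), some finite $n$ therefore ensures (7) with probability $1-\delta$ on every instance. For TV and Wasserstein sets it suffices that
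$$n\ge\frac{H^4}{2\xi^2}\Big(|S|+\log\frac{H|S||A|}\delta\Big),\qquad\text{where }\xi=\frac{G\zeta}{16H^2}.$$
In this case $G=\epsilon-J+\mu\zeta/(2H^2)$. Multiplying by $H|S||A|$ gives the stated total. Assume (7) from now on.

**A comparator with slack.** Since $J(\mu_L)\ge\mu_L$, we have $G\le H$ and $\gamma\le1$. Apply Lemma 4 to an optimal policy. This gives $\pi'$ with
$$V_g^{\pi'}\ge b+\gamma\zeta/2=b+4\xi,\qquad V_r^{\pi'}\ge\mathrm{OPT}(b)-\epsilon+G/2.$$
By (7), $\pi'$ pays no penalty in step 4. Hence
$$\hat V_r^{\hat\pi}-\lambda(b+2\xi-\hat V_g^{\hat\pi})_+\ge\hat V_r^{\pi'}\ge0.\tag{8}$$

**Violation bound.** By (8), the penalty of $\hat\pi$ is at most $H=\lambda\xi$. So $\hat V_g^{\hat\pi}\ge b+\xi$, and (7) gives $V_g^{\hat\pi}\ge b$.

**Sub-optimality bound.** By (7) and (8), $V_r^{\hat\pi}\ge V_r^{\pi'}-2\xi$. Since $2\xi\le G/2$, this is at least $\mathrm{OPT}(b)-\epsilon$. ∎

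### B.3 Proof of Theorem 3

**Parameters.** Put
$$k=\lfloor(1-\theta)H\rfloor,\qquad\ell=H-k,\qquad\beta=\frac{k-2}4,\qquad J'=\sum_{i=1}^{\ell}\omega_{i+1}.$$
Then $6\le k\le\ell$, $\ell\ge\theta H$ and $\beta\ge(1-\theta)H/8$. The ratio $\omega_{i+1}/i$ is non-increasing in $i$, by concavity. Hence
$$J'\ge\frac{\ell+1}2\,\omega_{\ell+1},\qquad J'\ge\frac{\ell(\ell+1)}{(H-1)H}\,J\ge\theta^2J.\tag{9}$$

Table 1 and $\mu H\le1$ give $\sigma^H\ge1/2$. Also $H\ge24$, so $u_0\le\mu\le1/24$ and $\rho\le1/23$. For $v\le1/2$, each of the three sets has $D_2(v,\theta)\ge1/8>\rho$. Thus $\phi_-(\theta)\ge1/2$.

**Construction.** Use states $m,z,o$, and let further states copy $o$. The model $M^u$ has these nominal transitions:

- At step 1, every row goes to $m$ with probability $u$ and to $o$ otherwise.
- From step 2 on, $z$ and $o$ are absorbing.
- At step 2 in $m$, action $0$ stays in $m$ and action $1$ goes to $z$.
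- In $m$, the process stays put at steps $3,\dots,k-1$ and uses the row $\langle u_0\rangle$ from step $k$ on.

All rewards are $1$ and all utilities are $0$, except that
$$g_h(m,\cdot)=\frac{\theta\beta\sigma^{2-h}}{k-2}\quad(3\le h\le k),$$
$$r_h(z,1)=0,\qquad g_h(z,1)=\frac{\beta\sigma^{2-h}\omega_{h-k+1}}{J'}\quad(k<h\le H).$$
These utilities lie in $[0,1]$, by (9) and $\sigma^{-H}\le2$.

**Values.** Let $\alpha=\pi_2(1|m)$ and $Y=\sum_{h>k}\omega_{h-k+1}\pi_h(1|z)/J'$.

From step 2 on, utility values are non-negative and vanish at $o$. For these three sets, $D_2$ is the same for every pair of states. So in (2), a deterministic row multiplies the successor's value by $\sigma$, and the first row multiplies the value of $m$ by $\phi_-(u)$. As in Lemma 2, $V^\pi_{g,h}(m)=0$ for $h>k$. The two actions at step 2 in $m$ therefore have utility values $\theta\beta$ and $\beta Y$.

For the reward, replace $\langle u_0\rangle$ by $\langle\mu\rangle$ and keep the other rows. The state at step $h>k$ is then $z$ with probability at least $u\,\omega_{h-k+1}$. We conclude that
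$$V_g^\pi=\phi_-(u)\,\beta\,[\theta+\alpha(Y-\theta)],\qquad V_r^\pi\le H-uJ'Y.$$

**Two instances.** Set $b=\phi_-(\theta)\beta\theta$. The margin of $M^\theta$ is $\phi_-(\theta)\beta(1-\theta)\ge2\zeta$. The convex function $\phi_-$ is continuous at $\theta$, so $M^{\theta-t}\in\mathcal M_\zeta$ for small $t>0$.

In $M^\theta$, always playing $0$ is feasible and earns $H$. By (9), sub-optimality at most $\theta^4J$ forces $Y\le\theta$.

By convexity, $\phi_-(\theta-t)\le(1-t/\theta)\phi_-(\theta)$. So in $M^{\theta-t}$, every policy with $Y\le\theta$ has violation at least
$$t\,\phi_-(\theta)\,\beta\ge t(1-\theta)H/16.\tag{10}$$

**The case $\nu=0$.** Suppose a correct algorithm exists. For some finite $N$, on $M^\theta$ it stops within $N$ samples and returns $Y\le\theta$ with probability above $1/2$. On $M^{\theta-t}$ the same event has probability above $1/2-Nt$. For small $t$ this exceeds $\delta$, which contradicts correctness by (10).

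**The case $\nu>0$.** Take $t=32\nu/((1-\theta)H)$, so that the violation in (10) exceeds $\nu$. For small $\nu$, the event $\{Y\le\theta\}$ has probability at least $1-\delta$ on $M^\theta$ and at most $\delta$ on $M^{\theta-t}$. For $t\le1/4$,
$$\mathrm{kl}(\theta,\theta-t)\le\frac{t^2}{(\theta-t)(1-\theta+t)}\le\frac{2t^2}{1-\theta}.$$
Lemma 6 now gives the stated bound on the instance $M^\theta$. ∎

## C Proofs of Theorems 4 and 5

### C.1 Proof of Theorem 4

(a) Suppose a maximizer $\pi$ has violation $v>\nu$. Apply Lemma 4 with $\eta=0$ and $\gamma=v/(v+\zeta)$. The resulting $\pi'$ is feasible, because $(1-\gamma)(b-v)+\gamma(b+\zeta)=b$. Hence
$$V_r^\pi-\lambda v=F_\lambda(\pi)\ge F_\lambda(\pi')\ge V_r^\pi-J(\mu_L)-vH^2L^H/\zeta.$$
This gives $\lambda<J(\mu_L)/\nu+H^2L^H/\zeta$, a contradiction.

(b) Use $M_0$ from Section 3.1 with $b=b_0+\nu/\theta$. Its margin is at least $2\zeta-\nu/\theta\ge\zeta$. A policy with violation at most $\nu$ has $V_g^\pi>b_0$, so $F_\lambda(\pi)<H-\theta J$ by (3). On the other hand, $F_\lambda(\pi^0)=H-\lambda\nu/\theta\ge H-\theta J$. ∎

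### C.2 Proof of Theorem 5

**Upper bounds.** The set $K=\{(V_g^\pi,V_r^\pi)\}_\pi\subset\mathbb R^2$ is compact. By the minimax theorem, the dual value is
$$\max\{y:(x,y)\in\operatorname{conv}K,\ x\ge b\}.$$
A maximizer is a boundary point of $\operatorname{conv}K$, so it lies on a supporting line. It is therefore a convex combination of two points of $K$.

Apply Lemma 3 to the two corresponding policies, with the weights of this combination. The resulting $\pi^w$ is feasible. By (ii), $V_r^{\pi^w,P}$ is at least the dual value. Hence
$$\mathrm{Gap}\le\max_\pi\max_{P,Q\in\mathcal P}\big(V_r^{\pi,P}-V_r^{\pi,Q}\big).\tag{11}$$
The same use of (i) and (ii) converts any feasible mixture of two policies into a feasible Markov policy, at a loss of at most the right side of (11).

For TV and Wasserstein sets, corresponding rows of $P$ and $Q$ are within TV distance $\mu_1=\mu$. Under a step-by-step maximal coupling, the trajectories agree through step $h$ with probability at least $(1-\mu)^{h-1}$. So the right side of (11) is at most $J$.

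For $\chi^2$ and KL sets, each row has KL divergence at most $\rho$ from the nominal row, since $D_{KL}\le D_{\chi^2}$. By the chain rule and Pinsker's inequality, both values in (11) are within $H\sqrt{H\rho/2}$ of the nominal value. So the right side of (11) is at most $\sqrt{2\rho H^3}$.

**Lower bound in (a).** Use $M_0$ from Section 3.1 with $b=b_0+\gamma\sigma\beta(1-\theta)$, where $\gamma\in(0,1)$. Slater's condition holds, and $\mathrm{OPT}(b)\le H-\theta J$ by (3).

Average the Lagrangians of $\pi^0$ and of the policy that always plays $1$, with weights $1-\gamma$ and $\gamma$. The constraint terms cancel, so the dual value is at least $(1-\gamma)H$. Thus $\mathrm{Gap}\ge\theta J-\gamma H$. Let $\gamma\to0$ and $\theta\to1$.

**Lower bound in (b).** Put $\ell=\lfloor(H-1)/2\rfloor\ge H/4$ and $u=1/(12\ell)$, so that $\rho\le u/2$. Use states $m_0,m_1,z$, with these transitions:

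- At step 1, action $i$ leads to $m_i$.
- At steps $2,\dots,\ell+1$, each $m_i$ moves to $z$ with probability $u$ and stays otherwise.
- All other rows are self-loops.

Payoffs are zero except at steps $\ell+2,\dots,2\ell+1$. At those steps, $(r,g)$ is $(1,0)$ in $m_0$ and $(0,1)$ in $m_1$. In $z$ it is $(1-a,a)$ under action $a$. Set $b=\ell/2$.

Both kinds of ball preserve supports. From either $m_i$, the probability of reaching $z$ thus ranges over $[q_-,q_+]$, where $q_\pm=1-(1-\phi_\pm(u))^\ell$.

For $v\ge u$ we have $D_2(v,u)\ge\mathrm{kl}(v,u)\ge(v-u)^2/(2v)$. This gives $\phi_+(u)\le3u$, and hence $q_+\le1/4$. Since $\mathrm{kl}(v,u)\le(v-u)^2/(u(1-u))$, both sets have $\phi_+(u)\ge u+\sqrt{\rho u(1-u)}$. Therefore
$$q_+-q_-\ge\ell\,(\phi_+(u)-u)(1-q_+)\ge\tfrac34\,\ell\sqrt{\rho u(1-u)}\ge\sqrt{\rho\ell}/5.$$

Let $\alpha$ be the probability of action $1$ at step 1. Let $Y$ be the average of $\pi_h(1|z)$ over the payoff steps. Then
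$$V_r^\pi/\ell=(1-\alpha)(1-q_+Y)+\alpha q_-(1-Y),$$
$$V_g^\pi/\ell=(1-\alpha)q_-Y+\alpha\big(1-q_+(1-Y)\big).$$
The choices $\alpha=Y=0$ and $\alpha=Y=1$ give $(V_r,V_g)=(\ell,0)$ and $(0,\ell)$. So Slater's condition holds, and the dual value is at least $\ell/2$.

A feasible policy has $\alpha\ge1/4$, because $V_g^\pi/\ell\le\alpha+1/4$. If $\alpha\ge7/8$, then $V_r^\pi\le3\ell/8$. If $1/4\le\alpha<7/8$, then
$$\frac{V_r^\pi+V_g^\pi}{\ell}=1-(q_+-q_-)\big[(1-\alpha)Y+\alpha(1-Y)\big]\le1-\frac{q_+-q_-}8.$$
In both cases, a feasible policy has $V_r^\pi\le\ell/2-\ell(q_+-q_-)/8$. Hence
$$\mathrm{Gap}\ge\sqrt{\rho\ell^3}/40\ge\sqrt{\rho H^3}/320.\qquad∎$$

## D Properties of the Uncertainty Sets: Proof of Lemma 1

(a) Each $D$ is jointly convex and lower semicontinuous, and $D(p,p)=0$. So the graph of $\mathcal U$ is compact and convex, and it contains the diagonal.

Let $p_i\to p$. Compactness of the graph gives $\sup_{P\in\mathcal U(p_i)}\operatorname{dist}(P,\mathcal U(p))\to0$. For the other direction, put
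$$t_i=\max_{s:\,p(s)>0}\big(1-p_i(s)/p(s)\big).$$
Then $t_i\in[0,1]$, $t_i\to0$, and $p_i=(1-t_i)p+t_iq_i$ for some $q_i\in\Delta(S)$. For $P\in\mathcal U(p)$, convexity gives $(1-t_i)P+t_iq_i\in\mathcal U(p_i)$, and this row is within $t_i$ of $P$. So $\mathcal U$ is continuous on the compact simplex, and hence uniformly continuous.

TV is the transport cost for $\mathbf 1\{s\ne s'\}$, so we treat TV and Wasserstein sets together. Let a stochastic matrix $T$ transport $p$ to $P$ at cost at most $\rho$. Given $p'$, put $q=\min(p,p')$ and $P'=qT+(p'-q)$. Transporting $q$ by $T$ and leaving the rest in place shows that $P'\in\mathcal U(p')$. The rows $P$ and $P'$ share the part $qT$, whose mass is $1-\frac12\|p-p'\|_1$. This proves the Lipschitz bound.

(b) It suffices to show $D(P,p)\ge D_2(P(B),p(B))$. For TV, $\chi^2$ and KL, this is the data processing inequality. For Wasserstein sets, mass at least $|P(B)-p(B)|$ must move, at cost at least $c_{\min}$ per unit.

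(c) The set $\{(u,v):D_2(v,u)\le\rho\}$ is convex. So $\phi_-$ is convex and $\phi_+$ is concave. Since $\phi_+$ attains its maximum at $u=1$, it is non-decreasing. Solving $D_2(0,u)\le\rho$ gives $u\le u_0$.

If $P(B)=0$, then $p(B)\le u_0$ by (b), and so $Q(B)\le\phi_+(u_0)$. Equality holds for $B=\{z\}$, $p=\langle u_0\rangle$, $P=\langle0\rangle$ and $Q=\langle\phi_+(u_0)\rangle$. Solving $D_2(v,u_0)=\rho$ gives the last column of Table 1.

(d) The quantity $\mu_L$ is non-increasing in $L$ and is at least $\mu$. A maximizer $(p_L,P_L,Q_L,B_L)$ therefore has $P_L(B_L)\le1/L$. Along a subsequence $L\to\infty$, the set $B_L=B$ is constant and the rows converge. The limit has $P(B)=0$, so $\lim_L\mu_L\le Q(B)\le\mu$.

For TV and Wasserstein sets, (b) gives $Q(B)-P(B)\le2u_0=\mu$. Hence $\mu_1=\mu$. ∎

## E Technical Lemmas

**Lemma 5** (Kakutani, 1941). *Let $X\subset\mathbb R^d$ be non-empty, compact and convex. Let $\Phi$ map points of $X$ to non-empty convex subsets of $X$, and suppose $\Phi$ has a closed graph. Then $x\in\Phi(x)$ for some $x\in X$.*

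**Lemma 6** (Kaufmann et al., 2016, Lemma 1, with rows as arms). *Let two instances differ only in their nominal rows. Suppose corresponding rows are mutually absolutely continuous, and each row of the first has KL divergence at most $K_0$ from the corresponding row of the second. If an algorithm stops almost surely on both, after $N$ samples, then every event $E$ determined by its output satisfies*
$$K_0\,\mathbb E_1[N]\ge\mathrm{kl}\big(\mathbb P_1(E),\mathbb P_2(E)\big).$$
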